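\documentclass[a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ed}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Vis}{Vis}
\DeclareMathOperator*{\smax}{smax}
\DeclareMathOperator*{\smin}{smin}

\begin{document}
\title[Mixed finite elements for optimal transport on non-convex polytopes]{Sharp convergence of mixed finite elements for dynamical optimal transport on non-convex polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the mixed finite element discretizations of quadratic optimal transport introduced by Natale and Todeschi. We prove that all of them converge, for arbitrary measures, on non-convex polygons and polyhedra, with graded meshes and arbitrary time steps, and with or without a positivity constraint at the time nodes. The error on the transport cost is $O(h\log(1/h)+\tau)$. For the schemes covered by the original convergence theorem this order is attained, on every quasiuniform family of meshes. On convex domains we also obtain a rate for the density when one marginal is bounded.
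\end{abstract}

\maketitle

\section{Introduction}

Optimal transport interpolates between two distributions of mass by displacing one onto the other. In many applications the mass must avoid obstacles, such as a coastline or the walls of a building. This is one of the main reasons for using finite elements. It is also a setting in which solutions are singular even for smooth data, since shortest paths merge at the re-entrant corners and edges of the domain.

In the formulation of Benamou and Brenier \cite{BB}, the interpolation between two probability measures $\rho_0,\rho_1$ on a domain $D$ is given by a density $\rho$ and a momentum $m$ solving
\begin{equation}\label{eq:dyn}
\inf_{\rho,m}\left\{\int_0^1\!\!\int_D\frac{|m|^2}{2\rho}\,;\ \partial_t\rho+\dv m=0,\ \ m\cdot n_{\partial D}=0,\ \ \rho(0)=\rho_0,\ \rho(1)=\rho_1\right\}.
\end{equation}
Papadakis, Peyr\'e and Oudet \cite{PPO} discretized this problem on staggered grids. Natale and Todeschi \cite{NT} extended their scheme to unstructured meshes. They take $(\rho,m)$ in an $H(\dv)$-conforming space, and define the energy by duality with piecewise polynomials of degree $r\in\{0,1\}$.

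Convergence for arbitrary measures was studied by Gladbach, Kopfer and Maas \cite{GKM} for finite volumes in continuous time, and by Lavenant \cite{L} for a general class of fully discrete schemes. Both works require the boundary of the domain to be convex. Using the framework of \cite{L}, Theorem 5.4 of \cite{NT} shows that the finite element minimizers converge weakly, up to a subsequence. It assumes that $D$ is convex, that the mesh is quasiuniform, that the time step is uniform, that $r=1$, and that the density is constrained to be non-negative at every time node. It gives no rate. The computations in \cite{NT} go beyond these assumptions: the algorithm described there omits the positivity constraint, and it is run with $r=0$ and on a locally refined mesh of a non-convex polygon. The scheme of \cite{PPO} is not covered either.

Rates have been obtained for other discretizations. For finite volumes on convex domains, Natale and Todeschi \cite{NTfv} proved first order convergence of the cost when the solution is smooth and strictly positive; see also \cite{CCWW}. For arbitrary measures, the best estimate we know of in the literature is due to Ishida and Lavenant \cite{IL}. They obtain the order $\sqrt h$ for the cost, for general Lagrangians, using a monotone finite difference scheme on the torus. Under regularity assumptions, \cite{NTfv} and \cite{IL} also estimate the error on the potential.

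\subsection{Contributions and structure of the paper}

Theorem \ref{th:main} removes the five assumptions listed above and makes the convergence quantitative. For every scheme of \cite{NT}, on any Lipschitz polygon or polyhedron and for any pair of probability measures, the error on the cost is at most $C(h\log(1/h)+\tau)$, where $h$ and $\tau$ are the largest space and time steps. The cell averages of the minimizers converge weakly, up to a subsequence. If $D$ is convex and one marginal is bounded, the densities converge in the $1$-Wasserstein distance, uniformly in time, at the square root of this rate.

Theorem \ref{th:sharp} shows that the estimate on the cost is optimal in both parameters. Under the assumptions of \cite{NT}, the error for any two distinct Dirac masses is at least $c(h\log(1/h)+\tau)$. In particular these schemes are not of first order in space.

As in \cite{NTfv,IL}, we bound the discrete cost from below using subsolutions of the Hamilton--Jacobi equation. In our case the scheme is not monotone and the exact potential is only Lipschitz. We show instead that the nodal interpolant of a soft maximum, at a temperature of order $h$, preserves finite element subsolutions \emph{exactly}. Together with a visibility argument, this yields finite element functions with gradient bounded by one which approximate the geodesic distance of a non-convex polytope up to $O(h\log(1/h))$.

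Section \ref{sec:not} fixes the notation and Section \ref{sec:cont} recalls the continuous problem. Section \ref{sec:fe} describes the finite element spaces. The schemes and the two theorems are stated in Section \ref{sec:disc}, and the subsolutions are built in Section \ref{sec:sub}. The proofs of the theorems are completed in the appendices.

\section{Notation}\label{sec:not}

The domain $D\subset\R^d$, $d\in\{2,3\}$, is a compact connected polytope with Lipschitz boundary. It need not be convex or simply connected. We set $\Omega\coloneqq[0,1]\times D$. We fix a simplicial triangulation $\mc T_D$ of $D$, unrelated to the computational mesh, and we call its $(d-2)$-dimensional faces \emph{ridges}.

We write $d_D(x,y)$ for the length of a shortest path from $x$ to $y$ in $D$, and $L_D\coloneqq\max d_D$. Simplices being convex, a shortest path can be chosen to consist of at most $\#\mc T_D$ segments, each contained in a simplex of $\mc T_D$. Lipschitz constants on $D$ and the Wasserstein distances $W_1,W_2$ on $\mc P(D)$ refer to $d_D$. There is an $h$-net of $(D,d_D)$ with $O(h^{-d})$ points.

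Brackets $\langle\cdot,\cdot\rangle$ denote the $L^2$ product or the pairing between measures and functions. Unless stated otherwise, $c,C>0$ depend only on $D$ and on the constant $C_{mesh}$ in \eqref{eq:shape}. We always assume $h\le \exp(-1)$, and we set
\[
\eta\coloneqq h\log(1/h)\ge h .
\]

\section{Dynamical formulation on a non-convex domain}\label{sec:cont}

Let $K\coloneqq\{(a,b)\in\R\times\R^d\,;\ a+|b|^2/2\le0\}$. The precise form of \eqref{eq:dyn} is
\begin{equation}\label{eq:BB}
\min_{\sigma\in\mc C}\mc A(\sigma),\qquad \mc A(\sigma)\coloneqq\sup_{q\in C(\Omega;K)}\langle\sigma,q\rangle ,
\end{equation}
where $\mc C$ is the set of $\sigma=(\rho,m)\in\mc M(\Omega)^{d+1}$ such that
\[
\langle\rho,\partial_t\phi\rangle+\langle m,\nabla\phi\rangle=\langle\rho_1,\phi(1)\rangle-\langle\rho_0,\phi(0)\rangle\qquad\forall\,\phi\in C^\infty(\R^{d+1}).
\]
At fixed time we use $A(\rho,m)\coloneqq\int_D|m|^2/(2\rho)$. The integrand is $0$ where $(\rho,m)=0$, and $+\infty$ at the other points where $\rho\le0$. The functional $A$ is convex and positively $1$-homogeneous, and $\mc A$ has the same integral representation \cite[Proposition 5.18]{S}.

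The value of \eqref{eq:BB} is $W_2^2(\rho_0,\rho_1)/2$. Indeed, by the superposition principle \cite[Theorem 8.2.1]{AGS}, a competitor with finite action is a mixture of absolutely continuous curves, which stay in the closed set $D$. Conversely, one can move the mass of an optimal plan along shortest paths at constant speed.

Define the Hopf--Lax operators by $H_0u=u$ and $H_tu(x)=\min_y\{u(y)+d_D(x,y)^2/(2t)\}$. By Kantorovich duality \cite[Chapter 1]{S}, there is an $L_D$-Lipschitz function $u$ such that
\begin{equation}\label{eq:dual}
\tfrac12W_2^2(\rho_0,\rho_1)=\langle\rho_1,H_1u\rangle-\langle\rho_0,u\rangle .
\end{equation}
For any $L$-Lipschitz function $u$ and $t\ge0$ we have
\begin{equation}\label{eq:minmax}
H_tu(x)=\min_{y\in D}\ \max_{0\le\lambda\le L}\ \Big\{u(y)+\lambda\,d_D(x,y)-\frac{\lambda^2t}{2}\Big\}.
\end{equation}
This is clear for $t=0$. For $t>0$, the inner maximum is at most $u(y)+d_D(x,y)^2/(2t)$, with equality if $d_D(x,y)\le Lt$. If $d_D(x,y)>Lt$, it does not increase when $y$ is moved towards $x$ along a shortest path until $d_D(x,y)=Lt$. This proves \eqref{eq:minmax}, which also shows that $H_tu$ is $L$-Lipschitz.

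\section{Mixed finite element setting}\label{sec:fe}

\subsection{Finite element spaces on $D$}

Let $\mc T_h$ be a conforming mesh of $D$, made of closed simplices or of closed parallelotopes. Let $h_T$ be the diameter of a cell $T$ and $h\coloneqq\max_Th_T$. We only assume shape regularity:
\begin{equation}\label{eq:shape}
h_T^d\le C_{mesh}|T|\qquad\forall\,T\in\mc T_h .
\end{equation}
The number of cells around a vertex is then bounded, and these cells are connected through facets because $\partial D$ is Lipschitz. Hence cells which touch have comparable diameters.

We use the spaces of \cite{NT}; see \cite{BBF} for their standard properties.
\begin{enumerate}
\item $Q_h$ is the space of piecewise constant functions.
\item $V_h\subset H(\dv;D)$ consists of piecewise affine fields with zero normal trace on $\partial D$. On simplices it is the Raviart--Thomas space $\mc{RT}_0$ or the Brezzi--Douglas--Marini space $\mc{BDM}_1\supset\mc{RT}_0$. On parallelotopes it is $\mc{RT}_{[0]}$, whose shape functions are $\sum_im_i(x_i)e_i$. Here the $e_i$ are the edge directions, the $x_i$ are the associated coordinates, and each $m_i$ is affine.
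\item $X_h^0\coloneqq Q_h$, and $X^1_h$ is the space of discontinuous functions which are affine on each simplex, or multi-affine in the $x_i$ on each parallelotope.
\end{enumerate}
We denote by $\Pi$ the operator of averaging on each cell. To apply it to measures, we assign each point of $D$, in a Borel way, to one of the cells containing it.

For the analysis we also need $S_h\coloneqq X_h^1\cap C(D)$ and the nodal interpolant $\mc I$. A \emph{corner} is a pair $(T,z)$ where $z$ is a vertex of the cell $T$. For $\psi\in S_h$ we set $\nabla_{T,z}\psi\coloneqq\nabla(\psi|_T)(z)$. This is the vector $p$ such that $p\cdot(z'-z)=\psi(z')-\psi(z)$ for the $d$ edges $[z,z']$ of $T$ at $z$. By \eqref{eq:shape} there is $C_0\ge1$ such that
\begin{equation}\label{eq:C0}
|p|\le C_0\max_{z'}\frac{|p\cdot(z'-z)|}{|z'-z|}\qquad\forall\,p\in\R^d .
\end{equation}
At each point of $T$, the values of $\psi$ and $\nabla\psi$ are convex combinations of their values at the corners of $T$. Their averages on $T$ are the arithmetic means of these values. In particular, if $f$ is $L$-Lipschitz then $|\nabla\mc If|\le C_0L$ and $|f-\mc If|\le Lh$.

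Set $G\psi\coloneqq\Pi\nabla\psi$. Then
\begin{equation}\label{eq:ibp}
-\langle\dv m,\psi\rangle=\langle m,\nabla\psi\rangle=\langle m,G\psi\rangle\qquad\forall\,m\in V_h,\ \psi\in S_h .
\end{equation}
On simplices the last equality holds because $\nabla\psi$ is constant. On parallelotopes it holds because $m_i$ depends only on $x_i$, whereas $\partial_{x_i}\psi$ does not depend on $x_i$.

\subsection{Finite element spaces on $\Omega$}

Let $0=t_0<\dots<t_N=1$ be any partition, $\tau_k\coloneqq t_k-t_{k-1}$ and $\tau\coloneqq\max_k\tau_k$. For a sequence $(f^k)$ of nodal values we write $\bar f^k\coloneqq(f^{k-1}+f^k)/2$.

In a discrete field $\sigma=(\rho,m)$, the density is continuous and piecewise affine in time, with values $\rho^k\in Q_h$ at $t_k$. The momentum equals $m^k\in V_h$ on $(t_{k-1},t_k)$. We denote by $\mc C_{h,\tau}$ the set of such fields satisfying
\[
\rho^k-\rho^{k-1}+\tau_k\dv m^k=0\quad(1\le k\le N),\qquad\rho^0=\Pi\rho_0,\quad\rho^N=\Pi\rho_1 .
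\]
We denote by $\bar\sigma$ the average of $\sigma$ on space-time cells, which equals $(\bar\rho^k,\Pi m^k)$ on $(t_{k-1},t_k)$. By \eqref{eq:ibp}, for $\sigma\in\mc C_{h,\tau}$ and $\psi^{k-1},\psi^k\in S_h$,
\begin{equation}\label{eq:sbp}
\langle\rho^k,\psi^k\rangle-\langle\rho^{k-1},\psi^{k-1}\rangle=\langle\bar\rho^k,\psi^k-\psi^{k-1}\rangle+\tau_k\langle\Pi m^k,G\bar\psi^k\rangle .
\end{equation}

\section{Discrete dynamical formulation and convergence}\label{sec:disc}

For $r\in\{0,1\}$ and $(\rho,m)\in Q_h\times V_h$, the discrete action of \cite{NT} is
\[
A_h^r(\rho,m)\coloneqq\sup\big\{\langle\rho,a\rangle+\langle m,b\rangle\,;\ (a,b)\in(X_h^r)^{d+1},\ (a,b)\in K\text{ a.e.}\big\},
\]
and the discrete problem is
\begin{equation}\label{eq:BBd}
J_{h,\tau}\coloneqq\inf_{\sigma\in\mc C_{h,\tau}}\ \sum_{k=1}^N\tau_kA_h^r(\bar\rho^k,m^k).
\end{equation}
We consider it both with and without the \emph{positivity constraint} $\rho^k\ge0$ for all $k$. In either case each $\bar\rho^k$ is a probability density when the action is finite.

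\begin{lemma}\label{lem:action}
For $(\rho,m)\in Q_h\times V_h$ we have $A_h^0(\rho,m)=A(\rho,\Pi m)$ and
\[
\tfrac15A(\rho,m)\le A_h^0(\rho,m)+\tfrac15A(\rho,m-\Pi m)\le A_h^1(\rho,m)\le A(\rho,m).
\]
\end{lemma}

\begin{proof}
Only the middle inequality needs an argument. We work on one cell and set $m'=m-\Pi m$. For affine $b$, the pair $(-\mc I|b|^2/2,b)$ takes values in $K$ by convexity. The mean of $|m'|^2$ over the vertices is $d+2$ times its average on a simplex, and $3$ times its average on a parallelotope. Both factors are at most $5$, so for $\rho>0$ the choice $b=(\Pi m+m'/5)/\rho$ gives the claim. If $\rho<0$, or if $\rho=0$ and $m\neq0$, the supremum is infinite.
\end{proof}

In particular, whenever the action is finite,
\begin{equation}\label{eq:fenchel}
\langle\Pi m,G\psi\rangle\le A_h^0(\rho,m)+\tfrac12\langle\rho,|G\psi|^2\rangle\qquad\forall\,\psi\in S_h .
\end{equation}

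\begin{theorem}\label{th:main}
There exist $h_0,C>0$, depending only on $D$ and $C_{mesh}$, with the following property. Let $\rho_0,\rho_1\in\mc P(D)$, let $\mc T_h$ satisfy \eqref{eq:shape} with $h\le h_0$, and let $\tau\le1/16$. Take any of the three spaces $V_h$ and $r\in\{0,1\}$, with or without the positivity constraint. Then \eqref{eq:BBd} has minimizers, and the following statements hold for any choice of minimizers $\sigma_{h,\tau}$.
\begin{enumerate}
\item The cost satisfies
\[
\Big|J_{h,\tau}-\tfrac12W_2^2(\rho_0,\rho_1)\Big|\le C\big(h\log(1/h)+\tau\big).
\]
\item As $h,\tau\to0$, up to a subsequence, $\bar\sigma_{h,\tau}$ converges weakly in $\mc M(\Omega)^{d+1}$ to a minimizer of \eqref{eq:BB}. If $r=1$ and positivity is imposed, $\sigma_{h,\tau}$ converges weakly to the same limit.
\item Suppose that $D$ is convex and that $\rho_0$ or $\rho_1$ has a density bounded by $M$. Let $t\mapsto\rho(t)$ be the unique Wasserstein geodesic from $\rho_0$ to $\rho_1$. Then
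\[
\max_{1\le k\le N}W_1\big(\bar\rho^k_{h,\tau},\rho(t_k)\big)\le C\sqrt{(1+M)\big(h\log(1/h)+\tau\big)} .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:sharp}
Let $r=1$, with any of the spaces $V_h$ and with or without the positivity constraint. Suppose that $h^d\le C_{mesh}|T|$ for all $T\in\mc T_h$ and that $\tau_k=\tau$ for all $k$. Let $\rho_0=\delta_{x_0}$ and $\rho_1=\delta_{x_1}$, where $x_0\ne x_1$ and $[x_0,x_1]\subset D$. There are $c,h_1>0$, depending only on $D$, $C_{mesh}$ and $|x_0-x_1|$, such that for $h\le h_1$
\[
J_{h,\tau}-\tfrac12W_2^2(\rho_0,\rho_1)\ge c\big(h\log(1/h)+\tau\big).
\]
\end{theorem}

The proofs are given in Appendices \ref{app:main} and \ref{app:sharp}.

\begin{remark}[Earlier results]
Point (2) contains Theorem 5.4 of \cite{NT}. As observed in \cite[Remark 5.6]{NT}, the scheme of \cite{PPO} is the case $r=0$, without positivity, on a uniform Cartesian grid. Theorem \ref{th:main} therefore applies to it with no modification. We do not claim that the logarithm is necessary for $r=0$, nor that the exponent in point (3) is optimal.
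\end{remark}

\begin{remark}[Averaging]
The average in point (2) cannot be dropped in general. Take $d=2$, $V_h=\mc{BDM}_1$ and $r=0$. Let $f$ be the continuous piecewise quadratic function equal to $1$ at an interior vertex, to $-1/4$ at the midpoints of the adjacent edges, and to $0$ at the other nodes. By Simpson's rule $f$ has zero mean on every edge. Thus $\nabla^\perp f\in V_h$ is divergence-free and $\Pi\nabla^\perp f=0$. Any multiple of it can be added to $m^k$, so the set of minimizers is unbounded.
\end{remark}

\section{Finite element subsolutions}\label{sec:sub}

We call \emph{subsolution} a smooth curve $\psi:\R\to S_h$ such that
\[
\partial_t\psi(t,z)+\tfrac12|\nabla_{T,z}\psi(t)|^2\le0\qquad\text{for every $t$ and every corner }(T,z).
\]
Averaging over the corners of each cell gives
\begin{equation}\label{eq:HJ}
\partial_t\Pi\psi+\tfrac12|G\psi|^2\le0 .
\end{equation}
We will approximate $H_tu$ by a subsolution, by replacing the minimum, the maximum and the distance in \eqref{eq:minmax} with discrete counterparts.

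\subsection{The interpolated soft maximum}

Let $w_1,\dots,w_n\in S_h$ satisfy $|\nabla w_i|\le L$, and let $\kappa\coloneqq3C_0Lh$. We define
\[
\smax_iw_i\coloneqq\mc I\Big(\kappa\log\sum_i\exp(w_i/\kappa)\Big),\qquad\smin_iw_i\coloneqq-\smax_i(-w_i).
\]
The associated weights at a vertex $z$ are $\pi_i(z)\coloneqq\exp(\pm w_i(z)/\kappa)/\sum_j\exp(\pm w_j(z)/\kappa)$, with the sign $+$ for $\smax$ and $-$ for $\smin$. This smoothing of the maximum is classical (see, e.g., \cite{N}), and it also underlies the Hopf--Cole formula. Here we use the fact that the gap in Jensen's inequality absorbs the interpolation error.

\begin{lemma}\label{lem:soft}
The function $v=\smax_iw_i$ satisfies $|v-\max_iw_i|\le\kappa\log n+Lh$ and, at every corner,
\begin{equation}\label{eq:soft}
|\nabla_{T,z}v|^2\le\sum_i\pi_i(z)|\nabla_{T,z}w_i|^2 .
\end{equation}
If the $w_i$ are subsolutions, then so is $v$. The same holds for $\smin$, with $\min$ in place of $\max$.
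\end{lemma}

\begin{proof}
At the vertices $0\le v-\max_iw_i\le\kappa\log n$, and $\max_iw_i$ is $L$-Lipschitz. This gives the first bound. Fix a corner and set
\[
p_i=\nabla_{T,z}w_i,\qquad p=\sum_i\pi_i(z)p_i,\qquad V=\sum_i\pi_i(z)|p_i-p|^2\le L^2 .
\]
For an edge $[z,z+e]$ of $T$ we have $w_i(z+e)=w_i(z)+p_i\cdot e$. Therefore
\[
v(z+e)-v(z)-p\cdot e=\kappa\log\sum_i\pi_i(z)\exp\Big(\frac{(p_i-p)\cdot e}{\kappa}\Big).
\]
The arguments of the exponentials lie in $[-1,1]$, where $1+s\le\exp s\le1+s+s^2$. Hence the right-hand side lies in $[0,V|e|^2/\kappa]$. By \eqref{eq:C0}, $|\nabla_{T,z}v-p|\le C_0hV/\kappa=V/(3L)$, and so
\[
|\nabla_{T,z}v|^2\le|p|^2+\tfrac23V+\tfrac19V\le|p|^2+V .
\]
This is \eqref{eq:soft}. The claim on subsolutions follows from $\partial_tv(z)=\sum_i\pi_i(z)\partial_tw_i(z)$. This identity also holds for $\smin$, for which the two estimates follow by changing signs.
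\end{proof}

Apply the lemma to the affine functions $x\mapsto p\cdot(x-q)$, where $p$ ranges over an $h$-net of the unit sphere with $O(h^{1-d})$ points. For each $q\in D$ we obtain a discrete cone $c_q\in S_h$ with
\begin{equation}\label{eq:cone}
|\nabla c_q|\le1,\qquad\big|c_q(x)-|x-q|\big|\le C_1\eta\quad\forall\,x\in D .
\end{equation}

\subsection{Approximation of the geodesic distance}

\begin{proposition}\label{prop:dist}
If $h\le h_0$, then for every $y\in D$ there is $w_y\in S_h$ such that $|\nabla w_y|\le1$ and $|w_y-d_D(y,\cdot)|\le C\eta$.
\end{proposition}

For convex $D$ one can take $w_y=c_y$. In general $d_D(y,\cdot)$ is a minimum of cones, but a cone with apex $q$ may only be used on the closed set
\[
\Vis(q)\coloneqq\{x\in D\,;\ [q,x]\subset D\}.
\]
To take a soft minimum, we need each cone to be inactive, with a margin, on the boundary $\partial_D\Vis(q)$ of this set relative to $D$. We will obtain the margin by perturbing the distance. We first describe this boundary.

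\begin{lemma}\label{lem:graze}
If $x\in\partial_D\Vis(q)$, then $[q,x]$ meets a ridge which does not contain $q$.
\end{lemma}

\begin{proof}
Choose $x_n\to x$ in the interior of $D$ and outside $\Vis(q)$. We can also take them outside the affine hull of $\{q\}\cup E$ for every ridge $E$, since these hulls are null sets. Then $(q,x_n]$ meets no ridge.

The last point $b_n$ at which $[q,x_n]$ enters $D$ thus lies in the relative interior of a boundary facet of $\mc T_D$. Near such a point $D$ is a half-space, so $q$ lies strictly on the outer side of the hyperplane of this facet. Along a subsequence the facet is fixed, and $b_n$ converges to a point $b\in[q,x]$ of it. If $b$ were in its relative interior, the points of $[q,b)$ close to $b$ would be outside $D$, contradicting $x\in\Vis(q)$. Hence $b$ lies on a ridge of this facet, and this ridge does not contain $q$.
\end{proof}

\begin{lemma}\label{lem:margin}
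There is $B_0>0$, depending only on $D$, such that for $y\in D$ and $h<B\le B_0$ there is a $1$-Lipschitz function $F$ with $|F-d_D(y,\cdot)|\le CB$ and the following property. For each $x_*\in D$ there is a cone $g=g(q)+|\cdot-q|$, with $q\in D$, such that
\begin{gather}
g\ge F\ \text{ on }\Vis(q),\qquad g\ge F+B\ \text{ on }\partial_D\Vis(q),\label{eq:margin}\\
x_*\in\Vis(q),\qquad g(x_*)\le F(x_*)+h .\label{eq:touch}
\end{gather}
\end{lemma}

\begin{proof}
In this proof, vertices are those of $\mc T_D$.

\emph{Step 1: the cost of leaving a ridge.} For a ridge $E=[p,p']$, with $p=p'$ if $d=2$, let $f_E(x)\coloneqq|p-x|+|x-p'|-|p-p'|$. This function is positive outside $E$. By the triangle inequality,
\begin{equation}\label{eq:excess}
|a-x|+|x-b|-|a-b|\ge f_E(x)\qquad\forall\,a,b\in E .
\end{equation}
If $d=3$ and $x$ lies on another ridge, meeting $E$ at $p$ with angle $\alpha\in(0,\pi]$, then $f_E(x)\ge(1-\cos\alpha)|x-p|$. There are finitely many ridges, so there is $c_*>0$ such that, for every ridge $E$:
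\begin{itemize}
\item $f_E\ge c_*$ at every vertex outside $E$;
\item on every other ridge, $f_E$ is at least $c_*$ times the distance to the nearest endpoint of that ridge.
\end{itemize}

\emph{Step 2: definition of $F$.} Let $n$ be the number of ridges and $R\coloneqq(n+1)B/c_*$. We introduce disjoint compact sets, called \emph{sites}, each carrying a reward. Every vertex is a site, with reward $B+2R$. If $d=3$, the points of a ridge at distance at least $R$ from both its endpoints also form a site, with reward $B$. The sum $\Sigma$ of all rewards is at most $CB$. We choose $B_0$ so that $\Sigma+B\le c_*$.

For a polygonal path $\gamma$ in $D$ starting at $y$, let $\ell(\gamma)$ be its length minus the rewards of the sites that it meets, each counted once. Let $F(x)$ be the infimum of $\ell(\gamma)$ over such paths ending at $x$. Then $d_D(y,\cdot)-\Sigma\le F\le d_D(y,\cdot)$. Extending a path increases $\ell$ by at most the added length, so $F$ is $1$-Lipschitz.

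\emph{Step 3: the margin.} Suppose that $\gamma$ is constant or ends in a site. Let $q$ be its endpoint and $g\coloneqq\ell(\gamma)+|\cdot-q|$. We claim that \eqref{eq:margin} holds. The first inequality follows by appending $[q,x]$ to $\gamma$. Now let $x\in\partial_D\Vis(q)$. By Lemma \ref{lem:graze}, $[q,x]$ contains a point $b$ of a ridge $E$ with $q\notin E$.

Suppose first that $\gamma$ does not meet $E$. If $b$ is in a site, appending $[q,x]$ collects a new reward of at least $B$. Otherwise $b$ is within $R$ of an endpoint of $E$. A round trip from $b$ to this endpoint then costs at most $2R$ and collects $B+2R$. In both cases $F(x)\le g(x)-B$.

Suppose next that $\gamma$ meets $E$, and let $a$ be its last point on $E$. Then $\gamma$ is not constant, so $q$ is in a site. Consider the path which follows $\gamma$ up to $a$, then $[a,b]\subset E$, then $[b,x]$. We compare its value with $g(x)$. It can only lose the rewards of sites met by $\gamma$ after $a$. These sites are disjoint from $E$, and one of them contains $q$. By \eqref{eq:excess}, the length saved is at least the value of $f_E$ at any point of $\gamma$ after $a$. If one of these sites is a vertex, we save at least $c_*\ge\Sigma+B$. If none is, we lose at most $nB$ and save at least $f_E(q)\ge c_*R=(n+1)B$. Again $F(x)\le g(x)-B$.

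\emph{Step 4: choice of the cone.} Take a path $\Gamma$ ending at $x_*$ with $\ell(\Gamma)\le F(x_*)+h$. Let $\gamma$ be its part up to the last time it lies in a site, or the constant path if there is no such time. Define $q$ and $g$ as in Step 3. No reward is collected on the remaining part of $\Gamma$, so at each point $x$ of that part
\[
g(x)\le\ell(\Gamma)-d_D(x,x_*)\le F(x)+h<F(x)+B .
\]
By \eqref{eq:margin}, that part does not meet $\partial_D\Vis(q)$. It starts at $q$, so it stays in $\Vis(q)$. This proves \eqref{eq:touch}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dist}]
Let $B\coloneqq2\big(C_1+5+3C_0^2(d+1)\big)\eta$, and take $h_0$ so small that $B\le B_0$. Apply Lemma \ref{lem:margin} at each point $x_i$ of an $h$-net of $D$ with $O(h^{-d})$ points. This gives cones $g_i$ with apexes $q_i$. Set $\tilde g_i\coloneqq g_i(q_i)+c_{q_i}\in S_h$ and
\[
f_i\coloneqq\begin{cases}\min(\tilde g_i,F+B/2)&\text{on }\Vis(q_i),\\F+B/2&\text{elsewhere in }D.\end{cases}
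\]
By \eqref{eq:cone} and \eqref{eq:margin}, the two expressions agree on $\partial_D\Vis(q_i)$. Hence $f_i$ is $1$-Lipschitz. Moreover $f_i\ge F-C_1\eta$ everywhere, and $f_i(x_i)\le F(x_i)+C_1\eta+h$ by \eqref{eq:touch}. Since $f_i-F$ is $2$-Lipschitz,
\begin{equation}\label{eq:minf}
F-C_1\eta\le\min_if_i\le F+C_1\eta+3h .
\end{equation}
Let $w\coloneqq\smin_i\mc If_i$, with $L=C_0$ and $\kappa=3C_0^2h$. By Lemma \ref{lem:soft}, $|w-d_D(y,\cdot)|\le C\eta$.

Fix a corner $(T,z)$ and an index $i$. If $f_i(z)<F(z)+B/2-2h$, then $f_i<F+B/2$ on $T$. In this case $f_i=\tilde g_i$ on $T$, and $|\nabla_{T,z}\mc If_i|\le1$. Otherwise, \eqref{eq:minf} gives
\[
\pi_i(z)\le\exp\Big(-\frac{B/2-5h-C_1\eta}{\kappa}\Big)\le h^{d+1}.
\]
So \eqref{eq:soft} yields $|\nabla_{T,z}w|^2\le1+Ch$, and we can take $w_y\coloneqq w/(1+Ch)$.
\end{proof}

\subsection{Approximation of the Hopf--Lax formula}

From now on, $C_L$ denotes a constant which may also depend on $L$.

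\begin{proposition}\label{prop:HL}
Let $u$ be $L$-Lipschitz and $h\le h_0$. There is a subsolution $\psi$ with $|\nabla\psi|\le L$ and $|\partial_t\psi|\le L^2/2$ on $\R\times D$, such that $|\psi(t)-H_tu|\le C_L\eta$ for $t\in[0,1]$.
\end{proposition}

\begin{proof}
Let $y$ and $\lambda$ range over $h$-nets of $D$ and $[0,L]$, with $O(h^{-d})$ and $O(1+L/h)$ points. Set
\[
\psi(t)\coloneqq\smin_y\ \smax_\lambda\ \Big(u(y)+\lambda w_y-\frac{\lambda^2t}2\Big).
\]
By Proposition \ref{prop:dist}, the functions in parentheses are subsolutions satisfying the two derivative bounds. Both operations preserve these properties, by Lemma \ref{lem:soft} and its proof. The error bound follows from the same lemma, Proposition \ref{prop:dist} and \eqref{eq:minmax}.
\end{proof}

\appendix

\section{Proof of Theorem \ref{th:main}}\label{app:main}

\subsection{A kernel in time}

We use the same kernel for the lower and the upper bound. Given $\theta\in[0,1]$, set for $t\in[0,\theta]$
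\[
\varepsilon(t)\coloneqq4\tau\Big(1+\frac{t(\theta-t)}{4\tau(\theta+\tau)}\Big)^{1/3},\qquad\omega(t)\coloneqq\Big(\frac{4\tau}{\varepsilon(t)}\Big)^2\le1 .
\]
Then
\begin{equation}\label{eq:eps}
\varepsilon(0)=\varepsilon(\theta)=4\tau,\qquad|\varepsilon'|\le\omega/3,\qquad|\varepsilon\varepsilon''|\le3,\qquad\int_0^\theta\omega^2\ed t\le C\tau .
\end{equation}
The last bound is trivial if $\theta\le\tau$. Otherwise it follows from $\omega^2\le(1+\min(t,\theta-t)/(16\tau))^{-4/3}$.

Let $\chi$ be the probability density proportional to $(1-\xi^2)_+^4$. For $s\in\R$ define
\[
\mu(t,s)\coloneqq\frac{\chi(\xi)}{\varepsilon(t)},\qquad\xi=\frac{s-t}{\varepsilon(t)} .
\]
Since $\chi+|\chi'|+|\chi''|\le C\sqrt\chi$, the bounds \eqref{eq:eps} give
\begin{equation}\label{eq:mutt}
|\partial_t^2\mu|\le C\varepsilon^{-3}\sqrt{\chi(\xi)} .
\end{equation}

\subsection{Lower bound on the cost}

For point (3) we need the lower bound on subintervals. Let $\sigma\in\mc C_{h,\tau}$ be such that $\mc E_k\coloneqq\tau_kA_h^0(\bar\rho^k,m^k)$ is finite for $1\le k\le N$. We use the conventions $\bar\rho^0=\rho^0$, $\bar\rho^{N+1}=\rho^N$, $t_{N+1}=1$ and $\mc E_0=\mc E_{N+1}=0$.

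\begin{proposition}\label{prop:lower}
If $u$ is $L$-Lipschitz and $0\le i<j\le N+1$, then
\[
\langle\bar\rho^j,H_{t_j-t_i}u\rangle-\langle\bar\rho^i,u\rangle\le\frac{\mc E_i}2+\sum_{i<k<j}\mc E_k+\frac{\mc E_j}2+C_L(\eta+\tau).
\]
\end{proposition}

\begin{proof}
Take $\theta=t_{j-1}-t_i$. For a function $f$ of time, write
\[
\hat f(t)\coloneqq\int f(s)\mu(t,s)\ed s=\int f(t+\varepsilon(t)\xi)\chi(\xi)\ed\xi .
\]
Let $\psi$ be given by Proposition \ref{prop:HL}, and set $\psi^k\coloneqq\hat\psi(t_k-t_i)$ for $i\le k\le j-1$.

Fix a cell, and let $a(t)$ and $b(t)$ be the values of $\Pi\psi(t)$ and $G\psi(t)$ on it. Then $|b|\le L$, and $a'\le-|b|^2/2$ by \eqref{eq:HJ}. Put $V(t)\coloneqq\int|b(t+\varepsilon\xi)-\hat b(t)|^2\chi\ed\xi$. Using $1+\varepsilon'\xi\ge0$ and $\int\xi\chi=0$, we find
\[
\hat a'\le-\frac12\int(1+\varepsilon'\xi)\,|b(t+\varepsilon\xi)|^2\chi\ed\xi\le-\frac12|\hat b|^2-\frac V2+L|\varepsilon'|\sqrt V .
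\]
Since $\int\partial_t^2\mu\ed s=0$, \eqref{eq:mutt} and the Cauchy--Schwarz inequality give
\[
|\hat b''(t)|=\Big|\int\big(b(s)-\hat b(t)\big)\,\partial_t^2\mu(t,s)\ed s\Big|\le C\varepsilon^{-2}\sqrt V .
\]
Let $I_k\coloneqq[t_{k-1}-t_i,t_k-t_i]$, for $i<k<j$. The mean of the two endpoint values of $\hat b$ on $I_k$ differs from its average by at most $\tau^2$ times the average of $|\hat b''|$. Hence, on our cell,
\begin{align*}
\Pi(\psi^k-\psi^{k-1})+\frac{\tau_k}2|G\bar\psi^k|^2&\le\int_{I_k}\Big(\hat a'+\frac12|\hat b|^2+L\tau^2|\hat b''|\Big)\\
&\le\int_{I_k}\Big(-\frac V2+CL\omega\sqrt V\Big)\le CL^2\int_{I_k}\omega^2 .
\end{align*}
We integrate this against the probability density $\bar\rho^k$ and sum over $k$. By \eqref{eq:sbp}, \eqref{eq:fenchel} and \eqref{eq:eps},
\[
\langle\rho^{j-1},\psi^{j-1}\rangle-\langle\rho^i,\psi^i\rangle\le\sum_{i<k<j}\mc E_k+CL^2\tau .
\]
Two half steps remain. By \eqref{eq:ibp} and \eqref{eq:fenchel},
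\[
\langle\bar\rho^j-\rho^{j-1},\psi^{j-1}\rangle\le\frac{\mc E_j}2+\frac{L^2\tau}4,\qquad\langle\rho^i-\bar\rho^i,\psi^i\rangle\le\frac{\mc E_i}2+\frac{L^2\tau}4 .
\]
We add the three inequalities. Since $\varepsilon(0)=\varepsilon(\theta)=4\tau$ and $|\partial_t\psi|\le L^2/2$, the functions $\psi^i$ and $\psi^{j-1}$ are within $C_L(\eta+\tau)$ of $u$ and $H_{t_j-t_i}u$. As $\bar\rho^i$ and $\bar\rho^j$ are probability densities, the result follows.
\end{proof}

\subsection{Upper bound on the cost}

We first keep time continuous. A \emph{semi-discrete path} is a Lipschitz curve of probability densities $\rho(s)\in Q_h$, together with bounded measurable $m(s)\in V_h$, such that $\partial_s\rho+\dv m=0$. Its length is $\int\sqrt{2A(\rho,m)}\ed s$. Let $d_h$ be the infimum of the lengths of the paths joining two densities. It satisfies the triangle inequality.

If $d_h<\Lambda$, the two densities can be joined on any interval of length $l$ by a path with $2A\le\Lambda^2/l^2$ almost everywhere. To see this, reparametrize a path of length less than $\Lambda$ proportionally to $\int(\sqrt{2A}+\delta)\ed s$, with $\delta>0$ small.

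We write $\nu_T\coloneqq\mathbf 1_T/|T|$, and $d_D(T,T')$ for the least geodesic distance between points of two cells. The next lemma moves mass along a chain of cells, as in \cite{GKM,L,NT}, but it allows graded meshes.

\begin{lemma}\label{lem:chain}
Let $\nu,\nu'\in Q_h$ be probability densities. Suppose that $d_D(T,T')\le l$ whenever $\nu>0$ on $T$ and $\nu'>0$ on $T'$. Then $d_h(\nu,\nu')\le C(l+h)$.
\end{lemma}

\begin{proof}
By reparametrization and convexity of $A$, it is enough to consider $\nu=\nu_T$ and $\nu'=\nu_{T'}$.

Suppose that $T$ and $T'$ share a facet. Let $\varphi$ be the Raviart--Thomas basis function with $\dv\varphi=\nu_T-\nu_{T'}$. It is supported in $T\cup T'$, and $|\varphi|\le Ch_T^{1-d}$. The path
\[
\rho=\cos^2(s)\,\nu_T+\sin^2(s)\,\nu_{T'},\qquad m=2\sin(s)\cos(s)\,\varphi,\qquad0\le s\le\pi/2,
\]
has $A\le Ch_T^2$. Hence $d_h(\nu_T,\nu_{T'})\le Ch_T$. The same bound follows for any two cells which touch.

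In general, join $T$ to $T'$ by a $1$-Lipschitz curve $\gamma:[0,l+h]\to D$. The cells meeting $\gamma$ contain a chain of distinct touching cells from $T$ to $T'$. It thus suffices to bound the sum of their diameters. Let $\mathsf h\in S_h$ take at each vertex the largest diameter of the adjacent cells. Then $\mathsf h$ is comparable to $h_U$ on each cell $U$, and $|\nabla\mathsf h|\le C$.

For each cell $U$ meeting $\gamma$, choose $s_U$ with $\gamma(s_U)\in U$. Let $I_U$ be the set of parameters within $ch_U$ of $s_U$, with $c\le1/2$ small. Then $|I_U|\ge ch_U$. For $s\in I_U$, the diameter $h_U$ is comparable to $\mathsf h(\gamma(s))$, and $U$ lies in the ball of radius $C\mathsf h(\gamma(s))$ around $\gamma(s)$. By \eqref{eq:shape} and a comparison of volumes, each $s$ belongs to at most $C$ of the sets $I_U$. Therefore $\sum_Uh_U\le C(l+h)$.
\end{proof}

\begin{lemma}\label{lem:dh}
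If $h\le h_0$, then $d_h(\nu_T,\nu_{T'})\le d_D(T,T')+C\eta$ for all $T,T'\in\mc T_h$.
\end{lemma}

\begin{proof}
A shortest path from $T$ to $T'$ consists of a bounded number of segments, each in a simplex $P\in\mc T_D$. Let $\gamma(s)=x_0+se$, $s\in[0,l]$, $|e|=1$, be one of them. We construct a semi-discrete path of length at most $l+C\eta$ whose endpoints are supported within geodesic distance $Ch$ of $\gamma(0)$ and $\gamma(l)$. This is enough, since Lemma \ref{lem:chain} connects these paths to each other, and to $\nu_T$ and $\nu_{T'}$, with total length $Ch$.

Let $Z$ be a random point whose density is the square of a fixed smooth function with compact support in the interior of $P$. Set
\[
\lambda(s)\coloneqq\sqrt{h\,(h+\min(s,l-s))},
\]
so that $|\lambda'|=h/(2\lambda)\le1/2$, and $\lambda\le1$ if $h_0$ is small. Let $\varrho(s)$ be the density of $(1-\lambda)\gamma+\lambda Z$. It is smooth and supported in the interior of $P$. It solves $\partial_s\varrho+\dv(\varrho v)=0$ with
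\[
v=(1-\lambda)e+\frac{\lambda'}\lambda(x-\gamma).
\]
We have $\int|\nabla\varrho|^2/\varrho\le C/\lambda^2$. On the support of $\varrho$ we have $|v-e|\le C(\lambda+h/\lambda)$ and $|\nabla v|\le C/\lambda$.

Let $\Pi_V$ be the canonical Raviart--Thomas interpolant. It acts cell by cell, preserves constants and satisfies $\dv\Pi_V=\Pi\dv$. So $\rho\coloneqq\Pi\varrho$ and $m\coloneqq\Pi_V(\varrho v)$ form a semi-discrete path. By \eqref{eq:shape} and the trace inequality in $W^{1,1}$, on each cell $U$
\[
\sup_U|\Pi_Vf|\le\frac C{|U|}\int_U\big(|f|+h_U|\nabla f|\big).
\]
We apply this to $f=\varrho v-\rho|_U\,e$ and use the Poincar\'e inequality for $\varrho-\rho|_U$. This gives
\[
\sup_U|m-\rho e|\le\frac C{|U|}\int_U\Big(\big(\lambda+\tfrac h\lambda\big)\varrho+h|\nabla\varrho|\Big).
\]
Using the Cauchy--Schwarz inequality with weight $\varrho$ and summing over the cells, we obtain $A(\rho,m-\rho e)\le C(\lambda^2+h^2/\lambda^2)$. The integral of this bound over $[0,l]$ is at most $C\eta$. Finally,
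\[
\sqrt{2A(\rho,m)}\le\frac12+A(\rho,m)=\int_De\cdot m+A(\rho,m-\rho e),\qquad\int_De\cdot m=\frac{\mathrm d}{\mathrm ds}\int_D(e\cdot x)\rho .
\]
Since $\lambda(0)=\lambda(l)=h$, the endpoints have the required supports, and the integral of the last term over $[0,l]$ is at most $l+Ch$.
\end{proof}

\begin{proposition}\label{prop:upper}
There is $\sigma\in\mc C_{h,\tau}$, with $\rho^k\ge0$ for all $k$, such that
\[
\sum_k\tau_kA(\bar\rho^k,m^k)\le\tfrac12W_2^2(\rho_0,\rho_1)+C(\eta+\tau).
\]
\end{proposition}

\begin{proof}
Fix two cells $T,T'$ and let $\Lambda\coloneqq d_D(T,T')+C\eta>d_h(\nu_T,\nu_{T'})$. Choose a semi-discrete path from $\nu_T$ to $\nu_{T'}$ on $[4\tau,1-4\tau]$ with $2A\le\Lambda^2/(1-8\tau)^2$. Extend it to $\R$ with $m=0$.

Take $\theta=1$ in the kernel and set $j\coloneqq(1+\varepsilon'\xi)\mu$. Then $\partial_t\mu+\partial_sj=0$ and $\int j\ed s=1$. Let $\mu^k\coloneqq\mu(t_k,\cdot)$, let $j^k$ be the average of $j$ over $[t_{k-1},t_k]$, and define
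\[
\rho^k\coloneqq\int\rho(s)\mu^k(s)\ed s,\qquad m^k\coloneqq\int m(s)j^k(s)\ed s .
\]
These satisfy the discrete continuity equation, with $\rho^k\ge0$, $\rho^0=\nu_T$ and $\rho^N=\nu_{T'}$.

On $[t_{k-1},t_k]$ the functions $\varepsilon$ and $\omega$ are comparable to their values $\varepsilon_k$ and $\omega_k$ at $t_k$. Moreover $\partial_t\xi=-(1+\varepsilon'\xi)/\varepsilon$ lies in $[-1/(3\tau),0)$ whenever $|\xi|\le1$. So, for fixed $s$, either $t\mapsto\chi(\xi)$ is monotone on this interval, or $\xi$ vanishes somewhere in it and $|\xi|\le1/3$ throughout. In both cases $\mu(t,s)\le C\bar\mu^k(s)$ on the interval.

By \eqref{eq:eps}, \eqref{eq:mutt} and the error bound for the trapezoidal rule, it follows that
\[
|j^k-\bar\mu^k|\le C\omega_k\Big(\bar\mu^k+\sqrt{\bar\mu^k/\varepsilon_k}\Big).
\]
The support of $\bar\mu^k$ has measure at most $C\varepsilon_k$. Hence
\[
\int\frac{(j^k)^2}{\bar\mu^k}\ed s=1+\int\frac{(j^k-\bar\mu^k)^2}{\bar\mu^k}\ed s\le1+C\omega_k^2 .
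\]
By convexity and homogeneity of $A$, and then \eqref{eq:eps},
\[
\sum_k\tau_kA(\bar\rho^k,m^k)\le\sum_k\tau_k\int A(\rho(s),m(s))\frac{(j^k)^2}{\bar\mu^k}\ed s\le\frac{\Lambda^2}2(1+C\tau).
\]
Now take the convex combination of these fields over all pairs $(T,T')$, weighted by the mass that an optimal plan assigns to the pair. It belongs to $\mc C_{h,\tau}$, and it satisfies the bound by convexity of $A$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of point (1) and of existence]
By Lemma \ref{lem:action}, $A_h^0\le A_h^r\le A$. The upper bound on $J_{h,\tau}$ then follows from Proposition \ref{prop:upper}. For the lower bound, use Proposition \ref{prop:lower} with $i=0$, $j=N+1$ and the potential in \eqref{eq:dual}. Replacing $\Pi\rho_0$ and $\Pi\rho_1$ by $\rho_0$ and $\rho_1$ costs at most $2L_Dh$.

For a probability density $\rho$ we have $\|m\|_{L^1}^2\le2A(\rho,m)$. If $r=1$, Lemma \ref{lem:action} therefore bounds $m$ on sublevel sets of the action, and $m$ determines $\rho$. If $r=0$, the action depends only on $\bar\sigma$, which is bounded on sublevel sets. It ranges over a linear image of a polyhedron, which is closed. In both cases the infimum is attained by lower semicontinuity.
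\end{proof}

\begin{proof}[Proof of point (2)]
We have $\mc A(\bar\sigma_{h,\tau})\le J_{h,\tau}$, so $\bar\sigma_{h,\tau}$ is bounded in $L^1$. By lower semicontinuity and point (1), any weak limit point $\sigma$ satisfies $\mc A(\sigma)\le W_2^2(\rho_0,\rho_1)/2$.

For smooth $\phi$, take $\psi^k=\mc I\phi(t_k)$ in \eqref{eq:sbp} and sum over $k$. On each space-time cell, $(\psi^k-\psi^{k-1})/\tau_k$ and $G\bar\psi^k$ differ from $\partial_t\phi$ and $\nabla\phi$ by $O(h+\tau)$, uniformly. In the limit we get $\sigma\in\mc C$, so $\sigma$ is a minimizer.

If $r=1$ and positivity is imposed, $\sigma_{h,\tau}$ is itself bounded in $L^1$ by Lemma \ref{lem:action}. For a continuous field $q$ with space-time cell averages $\bar q$, we then have $\langle\sigma_{h,\tau}-\bar\sigma_{h,\tau},q\rangle=\langle\sigma_{h,\tau},q-\bar q\rangle\to0$.
\end{proof}

For the last point we perturb the potential at an intermediate time. We use the fact that a Lipschitz convex function is twice differentiable in an integrated sense, an idea which also drives the stability estimates of Carlier, Delalande and M\'erigot \cite{CDM}.

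\begin{proof}[Proof of point (3)]
The geodesic is $L_D$-Lipschitz in time for $W_1$. So, reversing time if necessary, we may assume $\rho_1\le M$. Let $u$ be as in \eqref{eq:dual}, and define on $\R^d$ the Lipschitz convex function
\[
\varphi(y)\coloneqq\max_{x\in D}\big\{x\cdot y-|x|^2/2-u(x)\big\}.
\]
On $D$ it equals $|y|^2/2-H_1u(y)$. By Brenier's theorem, $\rho(t)$ is the image of $\rho_1$ under $Y_t(y)\coloneqq(1-t)\nabla\varphi(y)+ty$.

Fix $t=t_k$, a $1$-Lipschitz function $\zeta$ and $\lambda\in(0,1]$. Apply Proposition \ref{prop:lower} to $\sigma_{h,\tau}$ twice: to $u$ between the indices $0$ and $k$, and to $H_tu+\lambda\zeta$ between $k$ and $N+1$. Adding the results, and using point (1) and \eqref{eq:dual}, we get
\begin{equation}\label{eq:pert}
\langle\rho_1,\Psi\rangle\le\lambda\langle\bar\rho^k,\zeta\rangle+C(\eta+\tau),\qquad\Psi\coloneqq H_{1-t}(H_tu+\lambda\zeta)-H_1u .
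\end{equation}

Let $y\in D$ be a point where $\varphi$ is differentiable, and let $\beta_y(v)\coloneqq\varphi(y+v)-\varphi(y)-\nabla\varphi(y)\cdot v\ge0$. We claim that
\begin{equation}\label{eq:Psi}
\Psi(y)\ge\lambda\zeta(Y_t(y))-\frac{\lambda^2}8-\max_{|v|\le\lambda}\beta_y(v).
\end{equation}
This is obvious if $t=1$. For $t<1$ and $x,z\in D$, put $s=|z-(1-t)x-ty|$. Then
\begin{gather*}
\frac{|z-x|^2}{2t}+\frac{|y-z|^2}{2(1-t)}\ge\frac{|x-y|^2}2+2s^2,\qquad\zeta(z)\ge\zeta(Y_t(y))-s-|x-\nabla\varphi(y)|,\\
u(x)+\frac{|x-y|^2}2-H_1u(y)\ge(x-\nabla\varphi(y))\cdot v-\beta_y(v)\qquad\forall\,v\in\R^d,
\end{gather*}
where the last line follows from the definition of $\varphi(y+v)$. Choose $v$ of length $\lambda$ along $x-\nabla\varphi(y)$, use $2s^2-\lambda s\ge-\lambda^2/8$, and minimize over $x$ and $z$. This gives \eqref{eq:Psi}.

The ball of radius $\lambda$ lies in the convex hull of the points $\pm\lambda'e_i$, where $\lambda'=\sqrt d\,\lambda$ and $(e_i)$ is the canonical basis. Since $\beta_y$ is convex and non-negative,
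\[
\max_{|v|\le\lambda}\beta_y(v)\le\sum_{i=1}^d\big(\varphi(y+\lambda'e_i)+\varphi(y-\lambda'e_i)-2\varphi(y)\big).
\]
The $i$th term is non-negative, and its integral over any segment parallel to $e_i$ is at most $2\operatorname{Lip}(\varphi)\lambda'^2$. So the integral of the sum against $\rho_1$ is at most $CM\lambda^2$. With \eqref{eq:pert} and \eqref{eq:Psi} we obtain
\[
\langle\rho(t_k)-\bar\rho^k,\zeta\rangle\le C(1+M)\lambda+\frac{C(\eta+\tau)}\lambda .
\]
We choose $\lambda^2=(\eta+\tau)/(1+M)$ and take the supremum over $\zeta$.
\end{proof}

\section{Proof of Theorem \ref{th:sharp}}\label{app:sharp}

After a translation and a dilation we may assume $x_0=0$ and $x_1=e$ with $|e|=1$, so that the exact cost is $1/2$. Constants may now depend on the dilation factor. Let $\sigma\in\mc C_{h,\tau}$ have finite action $J$. We prove that
\begin{equation}\label{eq:two}
J-\frac12\ge\frac\tau{16}-Ch,\qquad J-\frac12\ge c\eta-C(h+\tau).
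\end{equation}
Adding a large multiple of the first inequality to the second gives $J-1/2\ge c'(\eta+\tau)-C'h$. This implies the theorem, since $h/\eta\to0$.

\subsection{The error in time}

Let $T_0$ be the cell carrying $\rho^0$, and let $p^k$ be the mass of $\rho^k$ in $T_0$. For $h<1$ we have $p^0=1$ and $p^N=0$, so $2\sum_k(-1)^{k-1}\bar p^k=1$. Since $\bar p^k\ge0$, this gives $\sum_k\bar p^k\ge1/2$.

Take $\psi\coloneqq\smax(0,e\cdot x)$, with $L=1$. By Lemma \ref{lem:soft}, it is within $Ch$ of $\max(0,e\cdot x)$, and $|\nabla_{T,z}\psi|^2\le(1+\exp(-e\cdot z/\kappa))^{-1}$. Thus $|G\psi|^2\le1$ everywhere and $|G\psi|^2\le3/4$ on $T_0$. By \eqref{eq:sbp} and \eqref{eq:fenchel},
\[
1-Ch\le\langle\rho^N-\rho^0,\psi\rangle\le J+\frac12-\frac\tau8\sum_k\bar p^k .
\]
This proves the first inequality in \eqref{eq:two}.

\subsection{The error in space}

For $r=1$ the action also penalizes $\dv m$. Indeed, by quasiuniformity, the affine field $m|_T$ satisfies $h\|\dv m\|_{L^2(T)}\le C\|m-\Pi m\|_{L^2(T)}$. By Lemma \ref{lem:action} and Young's inequality, there is $\gamma\in(0,1]$, independent of $h$, such that
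\[
A_h^1(\rho,m)\ge A_h^0(\rho,m)-\gamma h\langle\dv m,\beta\rangle-\tfrac12\langle\rho,\beta^2\rangle\qquad\forall\,\beta\in Q_h .
\]
Given curves $\psi(t)\in S_h$ and $\beta(t)\in Q_h$, set $a\coloneqq\Pi\psi+\gamma h\beta$ and $b\coloneqq(G\psi,\beta)$. Denote their values at $t_k$ by $a^k$ and $b^k$. The last inequality, together with \eqref{eq:sbp}, \eqref{eq:fenchel} and the discrete continuity equation, gives
\begin{equation}\label{eq:dual1}
\langle\rho^N,a^N\rangle-\langle\rho^0,a^0\rangle\le J+\sum_k\Big\langle\bar\rho^k,\ a^k-a^{k-1}+\frac\tau2|\bar b^k|^2\Big\rangle .
\end{equation}

Let $\alpha\in(0,1/2]$ and $\Lambda\ge1$ be constants to be chosen, and put $s\coloneqq t+\Lambda(h+\tau)$. On a cell $T$ with barycenter $x_T$ we take
\[
w\coloneqq e\cdot x-\frac t2+\frac{\alpha^2(e\cdot x-t)^2}{2s},\qquad\psi\coloneqq\mc Iw,\qquad X\coloneqq\frac{e\cdot x_T-t}s,\qquad\beta\coloneqq\frac{\alpha X}2 .
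\]
Then $X'=-(1+X)/s$. At $x_T$ we have $\nabla w=(1+\alpha^2X)e$ and $\partial_tw+|\nabla w|^2/2=-\alpha^2(1-\alpha^2)X^2/2$. Since $w$ is quadratic in $x$, on $T$
\[
\Pi\psi=w(t,x_T)+\frac{\alpha^2q_T}s,\qquad G\psi=\nabla w(t,x_T)+\frac{\alpha^2v_T}s ,
\]
where $0\le q_T\le h^2$ and $|v_T|\le Ch$, and neither depends on $t$. Therefore, with $C$ independent of $\alpha$ and $\Lambda$,
\[
a'+\frac12|b|^2\le-\frac{\alpha^2X^2}4-\frac{\gamma\alpha h(1+X)}{2s}+\frac{C\alpha^2h(1+|X|)}s+\frac{Ch^2}{s^2}.
\]
Fix $\alpha$ so small that $C\alpha\le\gamma/4$. Applying Young's inequality to the terms of degree one in $X$, we get
\[
a'+\frac12|b|^2\le-\frac{\alpha^2X^2}8-\frac{\gamma\alpha h}{4s}+\frac{Ch^2}{s^2}.
\]

Next, $|b|\le C(1+|X|)$ and $|b''|\le C(1+|X|)/s^2$. The quantity $1+|X|$ varies by a bounded factor on each time step, because $|X'|\le(1+|X|)/\tau$. The error bound for the trapezoidal rule thus gives
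\[
\frac\tau2|\bar b^k|^2\le\int_{t_{k-1}}^{t_k}\Big(\frac12|b|^2+\frac{C\tau^2(1+X^2)}{s^2}\Big)\ed t .
\]
Fix $\Lambda$ so large that $C/\Lambda^2\le\alpha^2/8$. The terms in $X^2$ then have a non-positive sum, and on every cell
\[
a^k-a^{k-1}+\frac\tau2|\bar b^k|^2\le\int_{t_{k-1}}^{t_k}\Big(-\frac{\gamma\alpha h}{4s}+\frac{C(h^2+\tau^2)}{s^2}\Big)\ed t .
\]
Finally, $a^0=O(h)$ on the cell carrying $\rho^0$, and $a^N=1/2+O(h)$ on the cell carrying $\rho^N$. So \eqref{eq:dual1} yields
\[
J-\frac12\ge\frac{\gamma\alpha}4\,h\log\frac1{\Lambda(h+\tau)}-C(h+\tau).
\]
Since $h\log(1+\tau/h)\le\tau$, this is the second inequality in \eqref{eq:two}. \qed

\end{document}
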